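# The Price of Convexity in Contextual Pricing with Transaction Data: Outputs versus Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** A seller who has logged offered prices and purchase decisions can learn a pricing policy by minimizing a convex loss, without estimating demand. The losses of Biggs (2022) guarantee about 77% of the optimal revenue when valuations are log-concave. We determine what it costs to come within $\varepsilon$ of the optimum on a bounded price range. We allow every Lipschitz convex loss with $d$ real outputs and every rule for converting the outputs into a price. With unlimited data, the smallest achievable worst-case regret is $2^{-\Theta(d)}$. It is attained by a jointly convex loss that carries out a binary search on the revenue curve. With finite data, few outputs must be paid for with many samples. If $N$ is the best sample complexity of empirical risk minimization over well-specified linear classes, then
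$$\ln d\cdot\ln N=\Theta\big(\ln^2(1/\varepsilon)\big)\qquad\text{for }\ln^2(1/\varepsilon)\le d\le 1/\varepsilon .$$
Polynomial sample complexity therefore requires $\varepsilon^{-\Omega(1)}$ outputs, whereas a nonconvex loss achieves it with one. The upper bounds hold for all regular valuation distributions. The lower bounds hold even if valuations are observed.

## 1. Introduction

Transaction logs record which price a customer saw and whether the customer bought. There are two ways to turn such logs into a contextual pricing policy. The seller can estimate the demand curve of each customer and then optimize it. Alternatively, the seller can minimize a loss whose minimizer leads directly to a good price. The second route is attractive when the loss is convex, because it replaces the estimation of a whole curve by one convex program.

Biggs (2022) showed that this route gives a constant fraction of the optimal revenue. For log-concave valuations, his hinge and quantile losses guarantee $0.772$ and $0.749$. Extending a theorem of Mohri and Muñoz Medina (2014), he also showed that no nontrivial convex function of the price recovers the optimal price for all distributions. These results do not say whether a seller who wants *nearly all* of the revenue can keep convexity and still avoid estimating demand.

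To make this question precise, we let the model output $d$ numbers for each customer and pass them through a link function to obtain a price. The hinge and quantile losses have $d=1$. Estimating demand on a price grid of spacing $\varepsilon$ has $d\approx1/\varepsilon$. We describe the range between these extremes.

The answer has two parts. With unlimited data, demand estimation is exponentially wasteful, since $\Theta(\ln(1/\varepsilon))$ outputs are necessary and sufficient. With polynomially many samples, the exponential saving disappears. A convex loss that works for all well-specified linear classes then needs a power of $1/\varepsilon$ outputs, and every positive power is attainable.

## 2. Contributions

- **A convex loss with vanishing regret.** We introduce the *search pricing loss*. With $d$ outputs, its minimizer loses at most $3\cdot2^{-d}$ in expected revenue for every regular valuation distribution on $[0,1]$.
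- **A matching impossibility result.** Every convex loss with $d$ outputs loses $e^{-O(d)}$ on some log-concave distribution. In particular, no finite number of outputs recovers the optimal price, even under log-concavity.
- **The tradeoff between outputs and samples.** We determine the logarithm of the best sample complexity up to a constant factor for $\ln^2(1/\varepsilon)\le d\le1/\varepsilon$. The lower bound concerns exact empirical risk minimization and does not depend on how the loss is scaled.
- **Two lower bound techniques.** A volume argument forces distributions with different optimal prices to share a surrogate minimizer. A contraction argument shows that each additional round of search inside a convex loss weakens its signal.

## 3. Other related literature

The closest work is Biggs (2022), whose model and inverse propensity weighting we adopt. Ye et al. (2018) use a related convex loss in practice, and Kallus and Zhou (2018) optimize a nonconvex kernel estimate of the reward. Tang, Tao and Wang (2026) study prices that equal the minimum *value* of an expected score, and show that these cannot guarantee more than $0.801$ of the optimal revenue under a monotone hazard rate. Our price is a function of the *minimizer*, so that barrier does not apply. Near-optimal prices can also be found by adaptive price experiments (Paes Leme et al. 2023, Jin et al. 2026). Here the data are fixed and a single loss is minimized once.

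The number of outputs that a consistent convex surrogate needs is studied by Ramaswamy and Agarwal (2016) and Finocchiaro, Frongillo and Waggoner (2021). Their lower bounds show that a level set of the target contains no flat of small codimension. This method gives only $d\ge1$ on our hard distributions, where the optimality of a price is one linear equation in the distribution. Agarwal and Agarwal (2015), Nueve et al. (2024) and Zhang (2026) reduce dimension in classification by relaxing consistency. Osokin, Bach and Lacoste-Julien (2017) stress that consistency is of little use when the bound relating target regret to surrogate regret is weak. We are not aware of earlier matching bounds on dimension, or on dimension and sample size together, for pricing.

Several ingredients have familiar sources. Encoding a decision in the signs of logarithmically many outputs follows Ramaswamy, Tewari and Agarwal (2018). Letting later outputs depend on earlier ones resembles conditional elicitability (Emmer, Kratz and Tasche 2015). Our volume argument is in the spirit of the Kac–Rice formula. Our contraction lemma resembles the analysis of preconditioning by a similar objective (Shamir, Srebro and Zhang 2014), and we combine it with a resisting oracle as in Nemirovski (1994).

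## 4. Model

A customer has features $X$ and an unobserved valuation $V\in[0,1]$. The logged price $P\in[0,1]$ is independent of $V$ given $X$. It has a known density $\phi(p\mid X)\ge\phi_0$, where $\phi_0\in(0,1]$ is fixed. The seller sees $n$ independent copies of $(X,P,Y)$, where $Y=\mathbf 1\{P\le V\}$.

For a conditional valuation distribution $F$, write
$$\bar F(p)=\mathbb P_F(V\ge p),\qquad R_F(p)=p\bar F(p),\qquad \operatorname{reg}_F(p)=\max_{p'}R_F(p')-R_F(p).$$
The *regret* of a policy $\pi$ is $\mathbb E\operatorname{reg}_{F_X}(\pi(X))$. We call $F$ *log-concave* if $\bar F$ is log-concave, and *regular* if $1/\bar F$ is convex, with the value $+\infty$ allowed. For smooth distributions the latter is Myerson's condition. Every log-concave distribution is regular.

Throughout, $\Lambda=\ln(1/\varepsilon)$. The letter $C$ denotes constants that depend at most on $\phi_0$.

### 4.1. Convex surrogates

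**Definition 1.** A *surrogate with $d$ outputs* consists of a compact convex set $U\subset\mathbb R^d$, a measurable link $\psi:U\to[0,1]$, and a bounded measurable function $\ell(u,y,p)$ that is Lipschitz in $u\in U$, uniformly in $(y,p)$. The loss of output $u$ on an observation is $\ell(u,Y,P)/\phi(P\mid X)$. The surrogate is *convex* if every $\ell(\cdot,y,p)$ is convex.

The bound and the Lipschitz constant are arbitrary and may depend on $d$ and $\varepsilon$. The conditional risk and excess risk are
$$\mathcal L_F(u)=\mathbb E_F L(u,V),\qquad e_F(u)=\mathcal L_F(u)-\min_U\mathcal L_F,$$
where $L(u,v)=\int_0^1\ell(u,\mathbf 1\{p\le v\},p)\,dp$.

A *linear class with $\nu\ge1$ parameters* is a family of $U$-valued maps $h_\theta(x)=h^0(x)+\Phi(x)\theta$, with $\theta$ in a compact convex set $\Theta\subset\mathbb R^\nu$. It is *well specified* if some member minimizes $\mathcal L_{F_x}$ at almost every $x$.

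**Definition 2.** A surrogate has *sample complexity $N\ge1$ at accuracy $\varepsilon$* if the following holds for every instance with log-concave conditional distributions, every well-specified linear class with $\nu$ parameters, and every $\beta\in(0,1)$. Whenever
$$n\ge N\,(\nu+\ln(1/\beta)),$$
with probability at least $1-\beta$ every empirical risk minimizer $\hat h$ gives a policy $\psi\circ\hat h$ of regret at most $\varepsilon$. Let $N(d,\varepsilon)$ be the infimum of such $N$ over all convex surrogates with $d$ outputs.

### 4.2. Main result

**Theorem 1.** *For all sufficiently small $\varepsilon$:*

1. *$N(d,\varepsilon)=\infty$ if $d\le\Lambda/C$, and $N(d,\varepsilon)<\infty$ if $d\ge\log_2(6/\varepsilon)$.*
2. *If $6\Lambda\le d\le1/\varepsilon$, then*
$$\frac{\Lambda^2}{C\ln d}\;\le\;\ln N(d,\varepsilon)\;\le\;\frac{C\Lambda^2}{\ln(d/\Lambda)} .$$

*In particular, $\ln d\cdot\ln N(d,\varepsilon)=\Theta(\Lambda^2)$ for $\Lambda^2\le d\le1/\varepsilon$.*

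For example, $d=\varepsilon^{-a}$ outputs, with $0<a\le1$, give $N=\varepsilon^{-\Theta(1/a)}$. Section 5 constructs the loss, Section 6 proves the lower bound on $d$, and Section 7 treats finite samples.

## 5. Search pricing loss function

The loss performs $r$ rounds of $m$-ary search for the peak of the revenue curve. Fix integers $m\ge2$ and $r\ge1$, and put
$$K=m^r,\qquad d=r(m-1),\qquad p_i=\frac iK,\qquad\gamma=\frac1{3K^3},\qquad\omega=\frac{\gamma}{100md^2}.$$
For $1\le i<K$, define
$$Z_i(y,p)=py\big(\mathbf 1\{p_i<p\le p_{i+1}\}-\mathbf 1\{p_{i-1}<p\le p_i\}\big)-2\gamma .$$
Then $|Z_i|\le2$. Its weighted mean tests whether revenue is still rising at $p_i$:
$$\sigma_i:=\mathbb E\Big[\frac{Z_i(Y,P)}{\phi(P\mid X)}\,\Big|\,X\Big]=\int_{p_{i-1}}^{p_i}\big(R_F(p+1/K)-R_F(p)\big)\,dp-2\gamma. \tag{1}$$

The output $u\in U=[-1,1]^d$ consists of blocks $u_k=(u_{k,1},\dots,u_{k,m-1})$, one for each round. A history before round $k$ is a string $a\in\{0,\dots,m-1\}^{k-1}$. It determines the grid indices
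$$i(a,j)=\sum_{l<k}a_lm^{r-l}+jm^{r-k},\qquad j=0,\dots,m .$$
The current search interval runs from $i(a,0)$ to $i(a,m)$, and the other indices are the test points. The affine function
$$J_a(u)=\sum_{l<k}\Big[\sum_{j=1}^{a_l}(1-u_{l,j})+\mathbf 1\{a_l<m-1\}(1+u_{l,a_l+1})\Big]$$
measures how far the earlier blocks are from encoding $a$.

**Definition 3.** The *search pricing loss* is $\ell=\sum_{k=1}^r\omega^{k-1}\ell_k$, where
$$\ell_k(u,y,p)=\max_{a\in\{0,\dots,m-1\}^{k-1}}\Big\{-\sum_{j=1}^{m-1}u_{k,j}Z_{i(a,j)}(y,p)-4mJ_a(u)\Big\}.$$
Its link starts from the empty history $a$ and, for $k=1,\dots,r$, does the following.

- If some $|u_{k,j}|<1-\frac1{2d}$, it takes the first such $j$ and stops with the index $i=i(a,j)$.
- Otherwise it appends to $a$ the number of leading positive entries of $u_k$.

If it never stops, it takes $i=\sum_la_lm^{r-l}$. The price is $\psi(u)=p_{\max(i-1,0)}$.

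Each $\ell_k$ is a maximum of affine functions, so $\ell$ is jointly convex. Empirical risk minimization over a polytope $\Theta$ is a linear program with $O(nK)$ additional constraints. In the sup norm, each $\ell_k$ is $10md$-Lipschitz, and $|\ell_k|\le10md$. The same bounds hold for $\ell$ with $20md$.

### 5.1. Characterization of the pricing policy

Call an index $i<K$ *low* if $i=0$ or $\sigma_i\ge-\gamma$. Call an index $i>0$ *high* if $i=K$ or $\sigma_i\le\gamma$.

**Lemma 1.** *If $e_F(u)\le\omega^r$, then the index $i$ chosen by the link is low, and $i$ or $i+1$ is high.*

*Proof.* Suppose the link reaches round $k$ with history $a$. All earlier entries are within $1/(2d)$ of $\pm1$, so $J_a(u)\le1/2$. Any other history $a'$ has a term in $J_{a'}(u)$ that is at least $3/2$. The sum involving $Z$ has absolute value below $2m$. Hence $a$ attains the maximum in $\ell_k$ for every $(y,p)$, whatever the value of $u_k$.

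Write $s_j=\sigma_{i(a,j)}$, and replace each $u_{k,j}$ by the sign of $s_j$. The earlier terms of the risk do not change. The $k$th term falls by $\omega^{k-1}\sum_j(|s_j|-u_{k,j}s_j)$. The later terms rise by at most $40md\,\omega^k$ in total. The risk cannot fall by more than $\omega^r$, so
$$\sum_j\big(|s_j|-u_{k,j}s_j\big)\le41md\,\omega<\frac\gamma{2d}.$$
Every summand is nonnegative. Thus $|s_j|>\gamma$ forces $u_{k,j}$ to lie within $1/(2d)$ of the sign of $s_j$.

If the link stops at $j$, then $|s_j|\le\gamma$, and the index is both low and high. Otherwise positive entries mark low indices and negative entries mark high ones. By induction, every search interval has a low left endpoint and a high right endpoint. After $r$ rounds these endpoints are adjacent. ∎

### 5.2. Expected revenue bounds

**Theorem 2.** *For the search pricing loss and every regular $F$,*
$$e_F(u)\le\omega^r\quad\Longrightarrow\quad\operatorname{reg}_F(\psi(u))\le3/K.$$
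*In particular, for $m=2$ every risk minimizer has regret at most $3\cdot2^{-d}$.*

If the optimal revenue is at least a tenth of the highest price, then $12$ outputs guarantee more than $99\%$ of it. The proof uses three elementary facts, proved in Appendix B.

**Lemma 2.** *Let $F$ be regular, with revenue curve $R$, optimal price $p^*$ and $R^*=R(p^*)>0$. Then:*

- *(a) $R(p')\le R(p)+(p'-p)$ for $p\le p'$;*
- *(b) $R$ is nonincreasing on $[p^*,1]$;*
- *(c) $R(p')-R(p)\ge(p'-p)(R^*-R(p))$ for $0<p<p'\le p^*$.*

*Proof of Theorem 2.* We may assume $R^*>0$. Let $i$ be the index in Lemma 1 and let $\hat p=\psi(u)$. If $i\ge1$, the integral in (1) is positive, so (b) gives $\hat p=p_{i-1}\le p^*$. If $i=0$, then $\hat p=0\le p^*$.

If $p^*\le p_{i+2}$, then (a) gives $R^*-R(\hat p)\le3/K$. Otherwise take a high index $j\in\{i,i+1\}$. Then $j<K$ and $p_{j+1}\le p^*$. By (1), (c) and (a),
$$\frac1{K^3}=3\gamma\ge\frac1K\int_{p_{j-1}}^{p_j}(R^*-R(p))\,dp\ge\frac1{K^2}\Big(R^*-R(\hat p)-\frac2K\Big).$$
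This again gives $R^*-R(\hat p)\le3/K$. ∎

## 6. Tightness of bounds

The exponential rate in Theorem 2 is the best possible.

**Theorem 3.** *For every convex surrogate with $d$ outputs there are a log-concave $F$ and a minimizer $u$ of $\mathcal L_F$ with $\operatorname{reg}_F(\psi(u))\ge e^{-Cd}$.*

Our lower bounds use uniform logged prices. Their proofs apply without change to a convex loss $L(u,V)$ on observed valuations.

### 6.1. Worst-case distributions

All hard distributions are small perturbations of the uniform distribution. For a $C^2$ function $w$ that vanishes outside $[1/4,3/4]$, put
$$R_w(p)=p(1-p)+w(p),\qquad\bar F_w(p)=1-p+\frac{w(p)}p,\qquad f_w=-\bar F_w'.$$
The map $w\mapsto f_w-1$ is linear, $\int_0^1f_w=1$, and
$$|f_w-1|\le4|w'|+16|w|. \tag{2}$$
Let $\mathcal W$ be the set of such $w$ with $|w''|\le1/20$. We write $\mathcal L_w$ and $e_w$ for the risk and excess risk under $F_w$.

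**Lemma 3.** *For $w\in\mathcal W$, the distribution $F_w$ is log-concave, $|f_w-1|\le0.075$, and $R_w$ is strictly concave. If the optimal prices of two such distributions differ by $s>0$, then every price has regret greater than $s^2/5$ under at least one of them.*

The proof is in Appendix B. These distributions have optimal revenue close to $1/4$, so additive and relative regret are equivalent for them.

Fix a $C^2$ function $T$ supported in $[-2,2]$ with $T(x)=x$ on $[-1,1]$. Let $M\ge1$ bound $|T|$, $|T'|$ and $|T''|$. The *tilt*
$$T_{c,\rho}(p)=\rho\,T\big((p-c)/\rho\big)$$
has slope one on its *core* $[c-\rho,c+\rho]$ and vanishes outside $[c-2\rho,c+2\rho]$. It satisfies
$$|T_{c,\rho}|\le M\rho,\qquad|T_{c,\rho}'|\le M,\qquad|T_{c,\rho}''|\le M/\rho .$$

### 6.2. Forcing a shared minimizer

Let $\alpha=1/(200M)$ and $\Xi=[1,1+\alpha]^D$. For $b\in\{\pm1\}^D$ and $\xi\in\mathbb R^D$, let $\eta(b,\xi)\in\mathbb R^{\{1,\dots,D\}\times\{\pm1\}}$ have entry $\xi_k$ in position $(k,b_k)$ and entry $0$ in position $(k,-b_k)$.

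The next lemma gives a $2D$-dimensional family with $2^D$ separated optimal prices. Each of these prices stays optimal on a whole $D$-dimensional cube.

**Lemma 4.** *For every $D\ge1$ there is an affine map $\eta\mapsto w_\eta$ with the following properties.*

- *(a) For $\|\eta\|_1,\|\eta'\|_1<3D$, the functions $f_{w_\eta}$ are probability densities and $f_{w_\eta}\le2f_{w_{\eta'}}$.*
- *(b) For $\xi\in\Xi$, we have $w_{\eta(b,\xi)}\in\mathcal W$, and its optimal price $c_b$ does not depend on $\xi$.*
- *(c) $|c_b-c_{b'}|\ge4^{-D}/(500MD)$ whenever $b\ne b'$.*

A convex loss with few outputs cannot keep all these cubes apart.

**Lemma 5.** *There is an absolute integer constant $C_0$ such that the following holds for $D=C_0d$. For every convex surrogate with $d$ outputs, there are $b\ne b'$ and $\xi,\xi'\in\Xi$ for which the risks under $w_{\eta(b,\xi)}$ and $w_{\eta(b',\xi')}$ have a common minimizer.*

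Both lemmas are proved in Appendix A. The idea of Lemma 5 is that optimality imposes only $d$ linear equations on $\eta$. Each point of a cube therefore shares its minimizer with a vector that has at most $d$ nonzero entries. Convexity ensures that this replacement shrinks volume by at most a factor $2^d$. The sparse vectors have too little volume to accommodate $2^D$ cubes without overlap.

*Proof of Theorem 3.* Take the common minimizer $u$ from Lemma 5. By Lemmas 3 and 4, the price $\psi(u)$ has regret greater than $16^{-D}/(5(500MD)^2)\ge e^{-Cd}$ under one of the two distributions. ∎

## 7. Linear policies and generalization bounds

### 7.1. Upper bounds

The following standard estimate is proved in Appendix B. It does not use convexity.

**Lemma 6.** *Let $0<\delta\le1\le B$. Suppose that $U\subset[-1,1]^d$, that $\ell$ is bounded by $B$ and $B$-Lipschitz in the sup norm, and that $e_F(u)\le\delta$ implies $\operatorname{reg}_F(\psi(u))\le\varepsilon/2$ for all log-concave $F$. Then the surrogate has sample complexity $C(B/(\varepsilon\delta))^3$. The same holds with "regular" in place of "log-concave" here and in Definition 2.*

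For $2\le m\le6/\varepsilon$, take the search pricing loss with $r=\lceil\log_m(6/\varepsilon)\rceil$. Then $6/\varepsilon\le K\le36/\varepsilon^2$. Since $m,d\le K$, we also have $1/\omega\le300K^6$. Theorem 2 and Lemma 6 give
$$\ln N\big(r(m-1),\varepsilon\big)\le Cr\Lambda. \tag{3}$$

Without convexity, one output is enough. Let $\Upsilon$ be the triangular density on $[0,\varepsilon/8]$, and take $U=[0,1]$, $\psi(u)=u$ and $\ell(u,y,p)=-py\,\Upsilon(p-u)$. This is a one-sided version of the estimator of Kallus and Zhou (2018). Lemma 2(a) gives $\operatorname{reg}_F(u)\le e_F(u)+\varepsilon/4$, so Lemma 6 gives sample complexity $\varepsilon^{-O(1)}$.

### 7.2. Lower bounds

The search loss gives rapidly decreasing weights to its later rounds. Every convex loss has a comparable weakness.

**Theorem 4.** *For all sufficiently small $\varepsilon$ and all $d\ge1$,*
$$\ln N(d,\varepsilon)\ge\frac{\Lambda^2}{C\ln(2d)}.$$

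Fix a convex surrogate. We extend each $L(\cdot,v)$ to a Lipschitz convex function on $\mathbb R^d$ without changing the minimizers of any risk (Appendix B). The first step shows that, once $d$ linear statistics are held fixed, the loss barely distinguishes nearby distributions.

**Lemma 7.** *Let $w_0\in\mathcal W$ and let $u_0$ minimize $\mathcal L_{w_0}$. There is a linear map $G:\operatorname{span}\mathcal W\to\mathbb R^d$ such that the following hold for all $w,w'\in\mathcal W$ with respective minimizers $u,u'$.*

*(a) If $Gw=Gw'$ and $|f_w-f_{w'}|\le t f_{w_0}$, then*
$$e_w(u')+e_{w'}(u)\le t\,\big(e_{w_0}(u)+e_{w_0}(u')\big).$$

*(b) For $0\le t\le1$,*
$$e_w\big(u_0+t(u-u_0)\big)\ge e_w(u_0)-t\,\big(e_w(u_0)+2e_{w_0}(u)\big).$$

*Proof.* For an integrable family of uniformly Lipschitz convex functions on $\mathbb R^d$, every subgradient of the integral is the integral of a measurable selection of subgradients (Rockafellar and Wets 1982). Hence there is a bounded measurable $g(v)\in\partial L(u_0,v)$ with $\int gf_{w_0}=0$. Put $Gw=\int g\,(f_w-1)$ and
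$$\mathcal B(z,v)=L(z,v)-L(u_0,v)-\langle g(v),z-u_0\rangle .$$
Then $\mathcal B\ge0$ and $\int\mathcal B(z,v)f_{w_0}(v)\,dv=e_{w_0}(z)$.

For (a), the left side equals $\int(L(u',v)-L(u,v))(f_w-f_{w'})\,dv$. Since $Gw=Gw'$, we may replace $L$ by $\mathcal B$. The result is at most $t\int(\mathcal B(u',v)+\mathcal B(u,v))f_{w_0}\,dv$, which is the right side.

For (b), put $u_t=u_0+t(u-u_0)$ and $s=\langle\int gf_w,u-u_0\rangle$. Then
$$e_w(u_t)=e_w(u_0)+ts+\int\mathcal B(u_t,v)f_w\,dv\ \ge\ e_w(u_0)+ts.$$
At $t=1$ the left side is zero. Since $f_w\le2f_{w_0}$, the equality at $t=1$ gives $s\ge-e_w(u_0)-2e_{w_0}(u)$. ∎

The second step applies (a) repeatedly while retaining the freedom to move the optimal price. It is proved in Appendix A.

**Lemma 8.** *Let $r\ge1$ and $m>rd$ be integers, and let $q=80Mm$. There are $w_0,\dots,w_{r+1}\in\mathcal W$, with minimizers $u_0,\dots,u_{r+1}$, such that the optimal prices of $w_r$ and $w_{r+1}$ differ by $q^{-r}/(320M)$ and*
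$$\Delta_r\le q^{-r(r+1)/2}\Delta_0,\qquad\text{where }\Delta_k=\max_{i,j\ge k}e_{w_j}(u_i).$$

Thus a costly pricing error can have far less excess risk than another error made under the same loss. A very rare customer type can then outweigh the rest of the population.

*Proof of Theorem 4.* Suppose the surrogate has finite sample complexity $N$. A class consisting of one constant map is well specified whenever that constant minimizes the risk. Therefore
$$\text{every minimizer }u\text{ of }\mathcal L_F\text{ has }\operatorname{reg}_F(\psi(u))\le\varepsilon,\text{ for every log-concave }F. \tag{4}$$
By Theorem 3, $d\ge\Lambda/C$. Put $m=d\lceil\Lambda\rceil+1$ and $q=80Mm$, so that $q\ge160$ and $\ln q\le C\ln(2d)$. Let $r\ge0$ be the largest integer with $q^{-2r}\ge10(320M)^2\varepsilon$. For small $\varepsilon$,
$$r\le\Lambda\qquad\text{and}\qquad r+1\ge\frac{\Lambda}{3\ln q}.$$

**Case $r\ge1$.** Apply Lemma 8 and put $\delta=q^{-r(r+1)/2}\le1/160$. By Lemma 3 and (4), the price $\psi(u_r)$ has regret greater than $2\varepsilon$ under $w_{r+1}$. By (4) again, $u_r$ does not minimize $\mathcal L_{w_{r+1}}$, so $\Delta_0>0$. Choose $i,j$ with $e_{w_j}(u_i)=\Delta_0$.

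Consider the following instance $\mathbb P$, with two customer types and one parameter $\theta\in[0,1]$.

| Type | Probability | Valuation distribution | Output $h_\theta$ |
|---|---|---|---|
| 1 | $1-40\delta$ | $F_{w_{r+1}}$ | $(1-\theta)u_{r+1}+\theta u_r$ |
| 2 | $40\delta$ | $F_{w_i}$ | $u_i+\frac\theta6(u_j-u_i)$ |

The class is well specified, since $\theta=0$ is optimal for both types. The policy at $\theta=1$ has regret greater than $\varepsilon$.

Let $\mathbb Q$ be the instance obtained by giving type 2 the distribution $F_{w_j}$. We bound the left derivative at $\theta=1$ of each conditional risk under $\mathbb Q$.

- For type 1, Lemma 7(b) with base point $u_r$ bounds it by $3\Delta_r\le3\delta\Delta_0$.
- For type 2, Lemma 7(b) with base point $u_i$ shows that the convex function $t\mapsto e_{w_j}(u_i+t(u_j-u_i))$ is at least $\Delta_0/2$ at $t=1/6$. It vanishes at $t=1$, so its left derivative at $1/6$ is at most $-3\Delta_0/5$. The left derivative in $\theta$ is therefore at most $-\Delta_0/10$.

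The left derivative of the total risk under $\mathbb Q$ is thus at most $3\delta\Delta_0-4\delta\Delta_0<0$.

Let $E_n$ be the event that the empirical risk has a negative left derivative at $\theta=1$. On $E_n$, convexity makes $\theta=1$ the empirical minimizer. This derivative is an average of bounded i.i.d. variables whose mean is the population derivative. Hence $\mathbb Q^n(E_n)\to1$. On the other hand, Definition 2 gives $\mathbb P^n(E_n)\le e^{1-n/N}$ for $n>N$.

The two instances differ only on type 2, where the density ratio is at most $2$. So $\mathrm{KL}(\mathbb Q\|\mathbb P)\le40\delta$, and the data processing inequality gives
$$\mathbb Q^n(E_n)\Big(\frac nN-1\Big)\le\mathbb Q^n(E_n)\ln\frac1{\mathbb P^n(E_n)}\le40\delta n+\ln2 .$$
Letting $n\to\infty$ yields $N\ge1/(40\delta)$. Since $\ln40\le\frac34\ln q$,
$$\ln N\ge\frac{r(r+1)}8\ln q\ge\frac{(r+1)^2}{16}\ln q\ge\frac{\Lambda^2}{144\ln q}.$$

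**Case $r=0$.** Here $\ln q\ge\Lambda/3$, so it suffices to prove $N\ge1/(C\sqrt\varepsilon)$. For small $\varepsilon$, the functions $0$ and $6\sqrt\varepsilon\,T_{1/2,1/8}$ lie in $\mathcal W$. Their optimal prices differ by $3\sqrt\varepsilon$, so no price has regret at most $\varepsilon$ under both. By (2), the two distributions are at total variation distance $O(\sqrt\varepsilon)$.

Use one customer type, and let the class be the segment between their minimizers. It is well specified for both. With $n=\lceil N(1+\ln4)\rceil$, empirical risk minimization distinguishes the two distributions with error probabilities at most $1/4$. Hence $n\cdot O(\sqrt\varepsilon)\ge1/2$. ∎

*Proof of Theorem 1.* If $d\le\Lambda/C$ with $C$ large enough, Theorem 3 contradicts (4), so $N(d,\varepsilon)=\infty$. Unused outputs can always be added, so (3) with $m=2$ gives finiteness for $d\ge\log_2(6/\varepsilon)$. The lower bound in part 2 is Theorem 4.

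For the upper bound, take $m=\lfloor d/(3\Lambda)\rfloor\ge2$ in (3). For small $\varepsilon$ we have $r\le3\Lambda$, so $r(m-1)\le d$. Also $m^4\ge d/\Lambda$, so $r\le C\Lambda/\ln(d/\Lambda)$. ∎

The theorem also limits the usual way of proving revenue guarantees, in which a bound on excess risk is converted into a bound on regret.

**Corollary 1.** *Let $\varepsilon$ be sufficiently small. Suppose a convex surrogate has $U\subset[-1,1]^d$, and $\ell$ is bounded by $1$ and $1$-Lipschitz in the sup norm. If $A\ge1$ and*
$$\operatorname{reg}_F(\psi(u))\le\varepsilon/4+A\,e_F(u)$$
*for all $u$ and all log-concave $F$, then $\ln A\ge\Lambda^2/(C\ln(2d))-C\Lambda$.*

*Proof.* Apply Lemma 6 with $\delta=\varepsilon/(4A)$, and then Theorem 4. ∎

## 8. Conclusion

A single convex loss can price almost optimally from transaction data, and the number of outputs it needs is logarithmic in the accuracy. It does so by simulating an adaptive search, and each round of the search multiplies the sample complexity by a power of $1/\varepsilon$. No convex loss avoids this tradeoff.

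Three limits of the result should be noted. First, when $d=\Lambda^{1+o(1)}$, the two bounds on $\ln N$ in Theorem 1 can differ by a factor of order $\ln\Lambda$. Second, $N$ describes a guarantee at all confidence levels, and the lower bound uses the high-confidence regime. Third, the hard class shares a parameter across outputs. Procedures that solve several convex programs in sequence, or that give each output its own free parameters, may need fewer samples. For the latter, Corollary 1 shows that a proof would have to use more than a bound on excess risk.

## Appendix A. Proofs

### Proof of Lemma 4

Let $s=1/(500MD)$ and $s_k=4^{-k}s$. For $a\in\{\pm1\}^k$ with $1\le k\le D$, put
$$c_a=\tfrac12+\sum_{l\le k}a_ls_l,\qquad T_a=T_{c_a,\,s_k/2},\qquad\chi=T_{1/2,\,1/8}.$$
The tilts of the two children of $a$ have supports with disjoint interiors, and both supports lie in the core of $T_a$. All these supports lie in the core of $\chi$. Consequently, at each price at most one $T_a$ has a nonzero second derivative.

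Let $\Gamma_k=\sum_{a\in\{\pm1\}^k}a_kT_a$. For $b\in\{\pm1\}^D$ we have $\Gamma_k'(c_b)=b_k$ and $\chi'(c_b)=1$. Define
$$w_\eta=\sum_k2s_k\Gamma_k+\sum_k\sum_{\iota=\pm1}\eta_{k,\iota}\,2s_k(\iota\chi-\Gamma_k).$$

(a) The functions $\chi$, $\Gamma_k$ and their first derivatives are bounded by $M$. If $\|\eta\|_1<3D$, then $|w_\eta|$ and $|w_\eta'|$ are at most $4DMs$. By (2), $|f_{w_\eta}-1|\le0.16$, which gives (a).

(b) For $\eta=\eta(b,\xi)$,
$$w_\eta=\Big(\sum_k2s_k\xi_kb_k\Big)\chi-\sum_k(\xi_k-1)\,2s_k\Gamma_k .$$
For $\xi\in\Xi$ this gives $|w_\eta''|\le\frac{4s}3\cdot8M+4M\alpha<1/20$. Moreover $w_\eta'(c_b)=\sum_k2s_kb_k=2c_b-1$. Hence $R_{w_\eta}'(c_b)=0$, and $c_b$ is the optimal price.

(c) If $b$ and $b'$ first differ in position $k$, then $|c_b-c_{b'}|\ge2s_k-2\sum_{l>k}s_l\ge s_D$. ∎

### Proof of Lemma 5

Use the extension of $L$ to $\mathbb R^d$ from Appendix B. Throughout, $\|\eta\|_1<3D$.

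**Step 1: smoothing.** For $\tau>0$ and a standard Gaussian vector $\zeta$, let
$$\Psi(u;\eta)=\mathbb E\,\mathcal L_{w_\eta}(u+\tau\zeta)+\tau\|u\|_2^2 .$$
This function is smooth and strongly convex in $u$, and affine in $\eta$. By the implicit function theorem, its unique minimizer $u(\eta)$ is smooth in $\eta$.

It suffices to find, for each $\tau$, signs $b\ne b'$ and points $\xi,\xi'\in\Xi$ with $u(\eta(b,\xi))=u(\eta(b',\xi'))$. Indeed, this common point has excess risk $O(\tau)$ for both unsmoothed risks. By (6) it lies within $O(\tau)$ of $U$. Along a subsequence of $\tau\to0$, the pair $(b,b')$ is constant, and $\xi$, $\xi'$ and the common point converge. The limit proves the lemma.

Fix $\tau$ and suppose there is no such coincidence. Write
$$\nabla_u\Psi(u;\eta)=a_0(u)+\sum_{k,\iota}\eta_{k,\iota}\,a_{k,\iota}(u),\qquad H_\eta(u)=\nabla_u^2\Psi(u;\eta).$$
By Lemma 4(a) and the convexity of every $L(\cdot,v)$, the function $2\Psi(\cdot;\eta')-\Psi(\cdot;\eta)$ is convex. Therefore
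$$0\prec H_\eta(u)\preceq2H_{\eta'}(u). \tag{5}$$

**Step 2: sparse representatives.** Fix $b$ and $\xi\in\Xi$, and let $u=u(\eta(b,\xi))$. Consider the linear program that minimizes $\|z\|_1$ over $z\ge0$ subject to
$$\sum_kz_k\,a_{k,b_k}(u)=\sum_k\xi_k\,a_{k,b_k}(u).$$
The point $z=\xi$ is feasible. A basic optimal solution therefore has $\|z\|_1\le2D$, and is supported on a set $S$ for which the matrix $A_S=(a_{k,b_k}(u))_{k\in S}$ has independent columns. In particular $|S|\le d$.

Let $\Omega_{b,S}$ be the Borel set of $\xi\in\Xi$ for which $A_S$ has independent columns and some feasible $z$ with $\|z\|_1\le2D$ is supported in $S$. For each $b$, these sets cover $\Xi$. On $\Omega_{b,S}$ the vector $z=z(\xi)$ is unique. The pseudoinverse of $A_S$ gives a formula for it that is smooth on a neighborhood of $\Omega_{b,S}$. Replacing $\xi$ by $z$ leaves the gradient at $u$ unchanged, so
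$$u\big(\eta(b,z(\xi))\big)=u\big(\eta(b,\xi)\big)\qquad\text{on }\Omega_{b,S}. \tag{$*$}$$

**Step 3: volume is nearly preserved.** Let $j=|S|$, and let $\mu$ be the uniform probability measure on $\Xi$. By Fubini's theorem, we can fix the coordinates outside $S$ so that the resulting section $\Omega'$ of $\Omega_{b,S}$ has $j$-dimensional volume at least $\alpha^j\mu(\Omega_{b,S})$.

The map $z$ is injective on $\Omega'$. Indeed, if $z(\xi)=z(\xi')$, then $\xi$ and $\xi'$ have the same minimizer by $(*)$. Subtracting their first-order conditions gives $A_S(\xi_S-\xi'_S)=0$, so $\xi=\xi'$.

Two smooth maps that agree on a measurable set have equal derivatives almost everywhere on that set. We may therefore differentiate $(*)$ in $\xi_S$ almost everywhere on $\Omega'$. With $H=H_{\eta(b,\xi)}(u)$ and $\tilde H=H_{\eta(b,z)}(u)$, implicit differentiation gives
$$\tilde H^{-1}A_S\,\frac{\partial z_S}{\partial\xi_S}=H^{-1}A_S .$$
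Multiply by $A_S^\top$ and take determinants. By (5),
$$\det\frac{\partial z_S}{\partial\xi_S}=\frac{\det(A_S^\top H^{-1}A_S)}{\det(A_S^\top\tilde H^{-1}A_S)}\ge2^{-j}.$$
By the change of variables formula, $z(\Omega')$ has volume at least $(\alpha/2)^j\mu(\Omega_{b,S})$. For $j=0$ this holds with the convention that a point has volume one.

**Step 4: counting.** Fix $S$ and the signs $b_S$. All the images $z(\Omega')$ lie in the simplex $\{z\in\mathbb R^S_+:\|z\|_1\le2D\}$, whose volume is $(2D)^j/j!$. The vector $\eta(b,z)$ depends only on $b_S$ and $z$. By $(*)$, a point common to the images of two different extensions of $b_S$ would give a coincidence. The images are therefore disjoint, and
$$\sum_{b\text{ extending }b_S}\mu(\Omega_{b,S})\le\frac{(4D/\alpha)^j}{j!}.$$
Summing over $S$ and $b_S$ gives
$$2^D\le\sum_{j\le d}\binom Dj2^j\frac{(4D/\alpha)^j}{j!}\le\Big(\sum_{j\le d}\frac{(D\sqrt{8/\alpha})^j}{j!}\Big)^2\le\Big(\frac{8e^2D^2}{\alpha d^2}\Big)^d .$$
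The last step uses $\sum_{j\le d}x^j/j!\le(ex/d)^d$ for $x\ge d$. For $D=C_0d$ we obtain $2^{C_0}\le8e^2C_0^2/\alpha$, which is false for a large enough absolute constant $C_0$. ∎

### Proof of Lemma 8

Put $\rho_k=q^{-k}/8$. For $k=0,\dots,r$ we construct $w_k\in\mathcal W$ and a direction $y_k$. Once $w_k$ is fixed, let $c_k$ be its optimal price, let $u_k$ be any minimizer of its risk, and let $G_k$ be the map given by Lemma 7. We maintain three properties.

1. $y_k=\frac{\rho_k}{20M}\sum_jz_jT_{c_{k,j},\rho_k}$, where the supports of the tilts have disjoint interiors and $|z_j|\le1$. One tilt is centered at $c_k$ and has $z_j=1$.
2. $w_k$ is affine on a subinterval of $[1/4,3/4]$ that contains the support of $y_k$.
3. $G_ly_k=0$ for all $l<k$.

Start with $w_0=0$ and $y_0=\frac{\rho_0}{20M}T_{1/2,\rho_0}$.

Given $w_k$ and $y_k$, properties 1 and 2 show that $w_k+\lambda y_k\in\mathcal W$ for $|\lambda|\le1$. This function is affine on $[c_k-\rho_k,c_k+\rho_k]$. On that interval its revenue curve has derivative $-2(p-c_k)+\lambda\rho_k/(20M)$, so its optimal price is
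$$c_k+\frac{\lambda\rho_k}{40M}.$$
As $\lambda$ varies, this price sweeps an interval of length $\rho_k/(20M)=4m\rho_{k+1}$.

Suppose $k<r$. Divide this interval into $m$ equal pieces, and center a tilt of radius $\rho_{k+1}$ in each. The maps $G_0,\dots,G_k$ impose at most $rd<m$ linear equations. Hence they all vanish on some nonzero combination of these tilts. Scale the combination so that a coefficient of largest absolute value equals $\rho_{k+1}/(20M)$, and call it $y_{k+1}$. Then choose $\lambda$ so that the optimal price of $w_{k+1}=w_k+\lambda y_k$ is the center of the tilt with that coefficient. Properties 1–3 now hold for $k+1$.

Finally, put $w_{r+1}=w_r+y_r$ and let $u_{r+1}$ be any minimizer of its risk. This moves the optimal price by $\rho_r/(40M)=q^{-r}/(320M)$.

It remains to bound $\Delta_r$. Let $1\le k\le r$ and $i,j\ge k$. Then $w_i-w_j$ is a combination of $y_k,\dots,y_r$ with coefficients in $[-1,1]$. By property 3, $G_{k-1}w_i=G_{k-1}w_j$. Since $|y_l'|\le\rho_l/20$ and $|y_l|\le\rho_l^2/20$, inequality (2) gives
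$$|f_{w_i}-f_{w_j}|\le\sum_{l\ge k}0.3\rho_l\le\frac{\rho_k}3\le\frac{\rho_k}2f_{w_{k-1}}.$$
Lemma 7(a) now yields $\Delta_k\le\rho_k\Delta_{k-1}\le q^{-k}\Delta_{k-1}$. Iterating over $k=1,\dots,r$ completes the proof. ∎

## Appendix B. Auxiliary proofs

**Extension of the loss.** Let $\kappa>0$ be a Euclidean Lipschitz constant of the functions $L(\cdot,v)$, and let $\Pi$ be the projection onto $U$. For $u\in\mathbb R^d$, define
$$\tilde L(u,v)=\min_{u'\in U}\{L(u',v)+2\kappa\|u-u'\|_2\}.$$
This function is measurable in $v$, convex and Lipschitz in $u$, and equal to $L$ on $U$. Since $\|u'-\Pi u\|_2\le\|u'-u\|_2$ for $u'\in U$,
$$\tilde L(u,v)\ge L(\Pi u,v)+\kappa\operatorname{dist}(u,U). \tag{6}$$
So for every distribution, the minimizers of the extended risk over $\mathbb R^d$ are exactly the minimizers of the original risk over $U$.

**Proof of Lemma 2.** Part (a) follows from $\bar F(p')\le\bar F(p)\le1$.

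Let $0<p<p'<p''$ with $p'=(1-\lambda)p+\lambda p''$. Dividing the convexity inequality for $1/\bar F$ by $p'$ gives
$$\frac1{R(p')}\le\frac{1-t}{R(p)}+\frac t{R(p'')},\qquad t=\frac{\lambda p''}{p'}\in(0,1).$$
Taking $p=p^*$ gives $R(p')\ge R(p'')$, which is (b).

Taking $p''=p^*$ and rearranging gives
$$R(p')-R(p)\ge t\,\frac{R(p')}{R^*}\,(R^*-R(p)).$$
Since $R(p')/R^*\ge p'/p^*$, the coefficient is at least $\lambda\ge p'-p$. This proves (c) for $p'<p^*$, and the case $p'=p^*$ is immediate. ∎

**Proof of Lemma 3.** Integrating from the nearer endpoint of $[1/4,3/4]$ gives $|w'|\le1/80$ and $|w|\le1/640$. By (2), $|f_w-1|\le0.075$, so $F_w$ is a distribution. Also
$$|\bar F_w''|\le4|w''|+32|w'|+128|w|\le0.8<0.925^2.$$
Thus $\bar F_w\bar F_w''\le(\bar F_w')^2$, and $\bar F_w$ is log-concave.

Finally, $R_w''\le-1.95$, so the regret of a price $p$ is at least $0.975(p-p^*)^2$. Every price is at distance at least $s/2$ from one of the two optimal prices, and $0.975/4>1/5$. ∎

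**Proof of Lemma 6.** Put $B'=B/\phi_0$ and $t=\varepsilon\delta/(16B')$. In the seminorm $\sup_x\|\Phi(x)\theta\|_\infty$, the set $\Theta$ has diameter at most $2$. It therefore has a $t$-net with at most $(1+4/t)^\nu$ points. By Hoeffding's inequality and a union bound, with probability at least $1-\beta$ the empirical and population risks differ uniformly on $\Theta$ by at most
$$2B't+B'\sqrt{\frac{2\big(\nu\ln(1+4/t)+\ln(2/\beta)\big)}n}.$$
This is at most $\varepsilon\delta/4$ when $n\ge C(B/(\varepsilon\delta))^3(\nu+\ln(1/\beta))$.

Because the class is well specified, every empirical minimizer then satisfies $\mathbb E\,e_{F_X}(\hat h(X))\le\varepsilon\delta/2$. By Markov's inequality, the conditional excess risk exceeds $\delta$ on at most a fraction $\varepsilon/2$ of customers. The conditional regret is at most $1$ for these customers and at most $\varepsilon/2$ for the others. The total regret is at most $\varepsilon$. ∎
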